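\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Bounded-Treewidth Identifiability in Random Dot Product Graphs:\\ Nine Roots in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
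\maketitle

\begin{abstract}
No bound on the order or the degree of motifs identifies every random dot
product graph, even in dimension two. We ask when a bound on treewidth does.
If the latent law has a density, the model is determined, among all graphons,
by the motifs that become a cactus after nine vertices are deleted. These have
treewidth at most $11$, in every dimension. No asymmetry or eigenvalue
separation is assumed, and the same holds for mixed-membership block models
with any number of communities. In general the relevant parameter is the
secant number $\kappa$ of the latent law, the least number of support points
whose linear combinations are Zariski dense. Treewidth $9\kappa+2$ always
suffices, and treewidth proportional to $\kappa$ can be necessary in every
dimension $d\ge\kappa$. Block models with positions on rays are the worst
case, with $\kappa=d$. The proof rests on a theorem about arbitrary real
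polynomials: under the gradient maps, nine generic vectors generate the whole
space except for a part on which the polynomials are invariant under a product
of classical groups.
\end{abstract}

\section{Introduction}\label{sec:intro}
Homomorphism densities determine a graphon \cite{Lov}, and a method that reads
only some of them leaves a fiber of graphons that it cannot tell apart.
Dharmawan and Chin \cite{DC} compute this fiber for rank-two block models
whose positions lie on $K$ rays. No bound on the order or the maximum degree
of the motifs works for all $K$, and trees carry no information about the
slopes. Yet their separators, the friendship graphs, have treewidth two for
every $K$. Treewidth controls both the cost of counting a motif and the level
of the Weisfeiler--Leman (WL) hierarchy that detects it. We therefore ask
whether one treewidth serves every random dot product graph (RDPG), and, if
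not, which property of the latent law sets the treewidth needed.

The natural guess is the dimension. In $\R^d$ one can fix $d$ nodes whose
positions form a basis and locate every other node against them. This uses
motifs of treewidth about $d$, and parity constructions show that a linear
number of such roots is needed for some block models
(Section~\ref{sec:rays}).

Our theorem (Section~\ref{sec:model}) shows that this cost comes from the
rays. Once a positive fraction of the nodes have positions with a density,
nine roots suffice in every dimension. The rest of each motif is a cactus, as
the friendship graphs are. The statement covers every such law, including laws
with repeated eigenvalues or large symmetry groups, and the competing graphon
is arbitrary. Between densities and rays, the worst-case treewidth is
proportional to a classical invariant of the support, its secant number.

The difficulty is that a few roots need not single out a frame. For a
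rotation-invariant law they single out only their own span. That example is
harmless, because the remaining ambiguity is a symmetry of the law. The danger
is a law that looks symmetric from a few roots without being so. We prove that
no law can do this from nine generic roots (Section~\ref{sec:geometry}).

\paragraph{Contributions.}
(i) An identifiability theorem with treewidth $9\kappa+2$, hence $11$ for all
latent laws with a density. (ii) A lower bound of the same order for every
secant number and dimension. (iii) A rigidity theorem for arbitrary families
of real polynomials, with a constant independent of their number, their
degrees and the dimension.

\section{Related Work}\label{sec:related}
\paragraph{Treewidth and Weisfeiler--Leman.}
Homomorphism counts from graphs of treewidth at most $k$ are equivalent to the
$k$-dimensional WL test \cite{Dvo,DGR}. B\"oker \cite{Bok} extends this to
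graphons, with multigraphs as patterns; see \cite{HJ} for the corresponding
neural networks. No fixed $k$ distinguishes all graphs \cite{CFI}. Our lower
bound adapts that construction to rays, using the parity analysis of Roberson
\cite{Rob} and Neuen \cite{Neu}, and we claim no new technique there. Brachter
and Schweitzer \cite{BS} show that certain groups built from these examples
are separated at a constant level. That is an earlier instance of linear
structure defeating a parity obstruction.

\paragraph{Point clouds and moment tensors.}
The closest upper bound we know is that of Delle Rose et al.\ \cite{DKRPB}:
the $(d-1)$-dimensional test determines a finite point cloud in $\R^d$ up to
isometry. The one-dimensional test handles almost all clouds \cite{HAGD} but
not all of them \cite{PC}. These results either grow with the dimension or
discard exceptional configurations. Ours does neither for laws with a density,
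though it gives no improvement for finite clouds. For patterns of bounded
degree, indistinguishability is characterized by invariant theory \cite{CY},
with no bound on treewidth.

\paragraph{Generic stabilizers and hidden inhomogeneity.}
Representations whose generic stabilizer has positive dimension are well
understood \cite{AVE,HH}. We use the index inequality and the table of
Andreev, Vinberg and \'Elashvili \cite{AVE}. That theory needs a group, and our
polynomials come with none. Indeed, level sets of polynomials can behave like
orbits without being orbits \cite{FKM,MR}. The new step is to produce a group
from the failure of generic vectors to generate, and then to extend its effect
from a subspace to the whole space.

\section{Model and Main Theorem}\label{sec:model}
\paragraph{Generative model.}
Each node $u$ draws a position $L_u$ from a compactly supported law on $\R^d$.
Nodes are joined independently with probability
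\begin{equation}\label{eq:kernel}
W(u,v)=\ip{L_u}{BL_v}\in[0,1],
\end{equation}
where $B$ is symmetric. An RDPG has $B=I$. A mixed-membership block model
\cite{ABFX} has $L_u$ Dirichlet distributed on the simplex. A \emph{ray
model}, or degree-corrected block model, has its positions on finitely many
rays through the origin.

The theorem applies to any graphon $W$ on a standard probability space. Let
$\lambda_i$ be its nonzero eigenvalues and $\phi_i$ orthonormal
eigenfunctions. For $\tau>0$ put $\phi_\tau=(\phi_i)_{|\lambda_i|\ge\tau}$.
This is a bounded random vector in a Euclidean space $V$ of finite dimension.
Write $\mu_\tau$ for its law and $\Lambda$ for the diagonal matrix of the
retained eigenvalues.

\begin{definition}[Secant number]
For a set $X$ spanning $V$, let $\kappa(X)$ be the least $\kappa\ge1$ such
that no nonzero polynomial vanishes on
\[
\{c_1x_1+\dots+c_\kappa x_\kappa:\ c_j\in\R,\ x_j\in X\}.
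\]
The \emph{secant number} of $W$ is $\kappa(W)=\sup_\tau\kappa(\supp\mu_\tau)$.
\end{definition}
\noindent In algebraic geometry $\kappa(X)$ is the generic rank with respect
to $X$. It cannot increase under a surjective linear map. In model
\eqref{eq:kernel}, $\phi_\tau$ is such an image of $L$. So when $\supp L$
spans $\R^d$ we have $\kappa(W)\le\kappa(\supp L)$, with equality if $B$ is
invertible. Table~\ref{tab:kappa} gives examples.

\begin{table}[h]\centering\small
\caption{Secant numbers of latent laws spanning $\R^d$.}\label{tab:kappa}
\begin{tabular}{ll}\toprule
latent law & $\kappa(\supp L)$\\\midrule
has a component with a density on $\R^d$ or on the simplex & $1$\\
has components with densities on $j$ subspaces whose sum is $\R^d$ & at most $j$\\
supported on finitely many rays & $d$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{The motifs.}
A \emph{cactus} is a graph, not necessarily connected, in which every edge
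lies on at most one cycle. Let $\cC_k$ be the class of simple graphs that
become a cactus after deleting at most $k$ vertices, the \emph{roots}.
Friendship graphs lie in $\cC_0$, and graphs in $\cC_k$ have treewidth at most
$k+2$. A class \emph{identifies} $W$ if every graphon $W'$ with
$t(F,W')=t(F,W)$ for all $F$ in the class is at cut distance
$\delta_\square(W,W')=0$.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $\kappa_0$ such that the following hold.
\begin{enumerate}\itemsep1pt
\item[(a)] \emph{Identification.} A graphon with secant number
$\kappa<\infty$ is identified by $\cC_{9\kappa}$, hence by the graphs of
treewidth at most $9\kappa+2$.
\item[(b)] \emph{Sharpness.} For all $d\ge\kappa\ge\kappa_0$ there are two
RDPGs of rank $d$ and secant number at most $\kappa$, at positive cut
distance, that agree on every graph of treewidth at most $c\kappa$.
\item[(c)] \emph{Rays.} If $d=\kappa=3N/2+1$ with $N$ even, the pair in
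\textup{(b)} can be taken to be ray models with $4N$ equally weighted rays and
any prescribed radial law on $(0,1/\sqrt2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[One treewidth for all dimensions]\label{cor:density}
In model \eqref{eq:kernel}, suppose the latent law has a nonzero component
with a density on $\R^d$ or on the simplex. Then graphs of treewidth at most
$11$ identify $W$, for every $d$ and every $B$.
\end{corollary}
\noindent The scalar multiples of the support have positive Lebesgue measure,
so $\kappa=1$. By \cite{Bok}, the $11$-dimensional WL test therefore separates
$W$ from every graphon at positive cut distance from it.

\begin{corollary}[Convergence]
Let $W$ have secant number $\kappa<\infty$. Graphs $G_n$ converge to $W$ in
cut distance iff $t(F,G_n)\to t(F,W)$ for every $F\in\cC_{9\kappa}$.
\end{corollary}
\noindent The space of graphons is compact and densities are continuous on it
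\cite{Lov}. By part (a), every subsequential limit is at distance zero from
$W$.

\paragraph{The smallest case.}
Take $L=x(1,s)$ with independent radius $x$ and symmetric slope $s$, as in
\cite{DC}, but let $s$ have a density. Then $\kappa=1$. Tree densities depend
only on the law of $x$, while the triangle density also depends on the
variance of $s$. So the best constant in Corollary~\ref{cor:density} lies
between $2$ and $11$.

\section{Geometry of Nine Generic Vectors}\label{sec:geometry}
Let $\cP$ be any family of real polynomials on a Euclidean space $V$. Call a
subspace $S$ \emph{closed} if $\nabla p(S)\subseteq S$ for all $p\in\cP$.
Write $S(\bar x)$ for the smallest closed subspace containing the entries of a
tuple $\bar x$. A tuple in $V^9$ is \emph{regular} if it maximizes
$\dim S(\bar x)$. All tuples outside the zero set of some nonzero polynomial
are regular.

For closed $S$, let $\cA(S)$ be the unital algebra generated by the Hessians
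$\nabla^2p(w)$, with $p\in\cP$ and $w\in S$. Put
\[
\Gamma(S)=\{g\in O(V):\ g\text{ fixes $S$ pointwise and commutes with }\cA(S)\}.
\]
This is a product of orthogonal, unitary and symplectic groups acting on
$S^\perp$. Its elements preserve $\cP$ to second order along $S$.

\begin{theorem}[Rigidity]\label{thm:nine}
If $\bar x\in V^9$ is regular, then $p\circ g=p$ for every $p\in\cP$ and every
$g\in\Gamma(S(\bar x))$.
\end{theorem}

\paragraph{Why the dimension drops out.}
Suppose $S=S(\bar x)$ is a proper subspace. Moving $x_8$ or $x_9$ out of $S$
moves $S$, with velocities $D,D':S\to S^\perp$. Because Hessians are
symmetric, the curvature $D^\top D'-D'^\top D$ is an infinitesimal symmetry of
$\cP$ restricted to $S$, and it fixes $x_1,\dots,x_7$. A continuous family of
symmetries can fix seven generic vectors only if it comes from classical groups
acting on copies of their standard modules. This gives a formula for the
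gradients on $S$. The subspace fixed by these symmetries stays in place as
$x_8$ moves, so the formula holds on an open subset of $V$, and invariance
follows. The proof is in Appendices~\ref{app:facts}--\ref{app:nine}.

\section{The Cactus Route}\label{sec:route}
Fix $\tau$ and apply Section~\ref{sec:geometry} to the family
\[
\cP=\Bigl\{z\mapsto\int\ip uz^m\,d\mu_\tau(u):\ m\ge1\Bigr\}
\cup\bigl\{z\mapsto\ip z{\Lambda z}\bigr\}.
\]
Place roots at positions $\bar x$. Trees attached to the roots compute the
vectors of $S(\bar x)$. Cycles compute traces in $\cA(S(\bar x))$. Cycles
sharing a vertex, in the pattern of a friendship graph, compute the law
$\mu_\tau$ up to $\Gamma(S(\bar x))$.

\begin{proposition}[Transfer]\label{prop:transfer}
Let $k\ge1$ and let $W,W'$ agree on $\cC_k$. Then they have the same nonzero
eigenvalues. If $\Gamma(S(\bar x))$ preserves $\cP$ for some
$\bar x\in(\supp\mu_\tau)^k$, then an isometry commuting with $\Lambda$
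carries $\mu'_\tau$ to $\mu_\tau$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:transfer}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The combinations of $\kappa$ support points are Zariski dense in $V$, so
nine-tuples of them are Zariski dense in $V^9$. One such tuple is regular. Let
$S_0$ be the closed subspace it generates, and let $\bar x$ list the $9\kappa$
support points used. Then $S(\bar x)\supseteq S_0$, so
$\Gamma(S(\bar x))\subseteq\Gamma(S_0)$, and this group preserves $\cP$ by
Theorem~\ref{thm:nine}.

By Proposition~\ref{prop:transfer}, the two probability spaces have a coupling
on which the truncated kernels
$W_\tau(u,v)=\ip{\phi_\tau(u)}{\Lambda\phi_\tau(v)}$ and $W'_\tau$ coincide.
Hence
\[
\delta_\square(W,W')\le\|W-W_\tau\|_2+\|W'-W'_\tau\|_2,
\]
and the right side tends to $0$ with $\tau$.
\end{proof}

\section{The Ray Barrier}\label{sec:rays}
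There is $\varepsilon>0$ such that, for all large even $N$, some connected
cubic graph $G$ on $N$ vertices keeps a component with more than $N/2$
vertices after any $\lfloor\varepsilon N\rfloor$ or fewer vertices are
deleted. Any family of cubic expanders has this property \cite{Bol}. Let
$d\ge d_0:=3N/2+1$.

Give each vertex $v$ of $G$ a sign $b_v$. A node draws $v$ uniformly, and then
uniform signs $\sigma_e$ on the three edges at $v$, subject to
$\prod_{e\ni v}\sigma_e=b_v$. Independently it draws a radius $x$ from a law
on $(0,1/\sqrt2)$, and $\eta$ uniformly from a centered cube in $\R^{d-d_0}$
on which $|\eta|^2\le1/2$. Its position is
\[
L=x\,(1,s,\eta),\qquad
s=6^{-1/2}\sum_{e\ni v}\sigma_e\mathbf e_e\in\R^{E(G)}.
\]
All inner products lie in $[0,1]$. Let $W^+$ be the RDPG with every $b_v=1$,
and $W^-$ the one with a single sign $b_{v_0}$ reversed.

\begin{proposition}\label{prop:rays}
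$t(G,W^-)<t(G,W^+)$, while $t(F,W^-)=t(F,W^+)$ for every $F$ of treewidth at
most $\varepsilon N-1$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:rays}. The second-moment matrix of
$L$ is diagonal and positive, so both models have rank $d$. Choose $d_0$
linearly independent vectors $(1,s_j)$ that occur in the model. The
combinations $\sum_jc_j(1,s_j,\eta_j)$ fill an open set, so the secant number
is at most $d_0$. Taking the largest even $N$ with $d_0\le\kappa$ gives
Theorem~\ref{thm:main}(b). When $d=d_0$ there is no $\eta$, which gives (c).

\section{Scope and Discussion}\label{sec:scope}
The hypothesis of Theorem~\ref{thm:main}(a) concerns only the support. The two
ray models of Section~\ref{sec:rays} need treewidth linear in $d$. After an
arbitrarily small fraction of nodes with a density is added to either one,
treewidth $11$ identifies it. Indefinite kernels need no separate treatment,
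because the proof uses the positive definite inner product of the
eigenfunction coordinates.

\paragraph{Limitations.}
These are statements about exact population densities. We do not bound the
size of a separating motif, the gap in its density, or the number of nodes
needed to detect that gap; \cite{DC} shows that such gaps can be very small
already in rank two. The dependence on $\kappa$ is sharp in the worst case,
and a particular model may need less. We do not claim that nine is optimal.
When $9\kappa$ exceeds the rank $d$, choosing roots that form a basis in
Proposition~\ref{prop:transfer} gives the smaller class $\cC_d$.

\section*{Use of Generative AI}
This paper, including its proofs, was produced by an AI system. It has not
been refereed or formally verified.

\appendix
\section{Proofs}

\subsection{Classical facts}\label{app:facts}
Let $\KK$ be $\R$, $\mathbb C$ or $\mathbb H$. Give $\KK^{m\times n}$ the
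inner product $\operatorname{Re}\tr(zw^*)$. Let $U(n,\KK)$, which is $O(n)$,
$U(n)$ or $Sp(n)$, act on it from the right. We use four standard facts.

\begin{enumerate}
\item[(F1)] \emph{Traces} \cite{Pro}. Two families of real symmetric matrices,
indexed by the same set, are simultaneously orthogonally conjugate if all
words in them, including the empty word, have equal traces.

\item[(F2)] \emph{Blocks} (Wedderburn). Let $\cA$ be a unital algebra of
operators on a Euclidean space, closed under transposition. The space is an
orthogonal sum of blocks $\KK^{m\times n}$, where $\KK,m,n$ depend on the
block, and $\cA$ consists of all blockwise left multiplications. The
isometries commuting with $\cA$ form the product of the groups $U(n,\KK)$.

\item[(F3)] \emph{Invariants} \cite{Weyl}. The polynomials on
$\KK^{m\times n}$ invariant under $U(n,\KK)$ are the polynomials in the real
coordinates of $zz^*$. If $n>m$, then $SO(n)$ and $SU(n)$ have the same orbits
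as $O(n)$ and $U(n)$, since a determinant can be adjusted on a line orthogonal
to the rows of $z$.

\item[(F4)] \emph{Small modules} \cite{AVE}. The \emph{index} of a module $E$
of a simple Lie algebra $\s$ is the constant ratio
$\tr_E(X^2)/\tr_\s((\ad X)^2)$. It is additive in $E$. A nontrivial
irreducible complex module has index at least $1/6$ unless it is the standard
module of a classical algebra or its dual. Consequently, if $\s$ is compact
and $E$ is a nontrivial real module of index at most $1/7$, then $\s$ is
$\mathfrak{so}(r)$, $\mathfrak{su}(r)$ or $\mathfrak{sp}(r)$, and $E$ is the
sum of $\KK^{m\times r}$ and a trivial module. Its index is $m/(r-2)$, $m/r$
or $m/(r+1)$ respectively, so $r\ge6m$.
\end{enumerate}

\subsection{Moving a closed subspace}\label{app:motion}
Let $S$ be closed and $w\in S$. Differentiating $\nabla p$ along $S$ shows
that $\nabla^2p(w)$ preserves $S$. Being symmetric, it also preserves
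$S^\perp$. In particular, the gradient and Hessian of $p|_S$ are the
restrictions of those of $p$.

Let $\mathcal E$ be the smallest linear space of polynomial maps $V^9\to V$
that contains the nine projections and is stable under
$e\mapsto\nabla p\circ e$. Then $S(\bar x)=\{e(\bar x):e\in\mathcal E\}$.
Hence the regular tuples form a nonempty Zariski-open set. On that set
$S(\bar x)$ varies smoothly, since locally it has a basis of polynomial maps.

A \emph{derivation} of a closed subspace $S$ is a linear map
$D:S\to S^\perp$ such that
\begin{equation}\label{eq:der}
D\nabla p(w)=\nabla^2p(w)\,Dw\qquad(w\in S,\ p\in\cP).
\end{equation}
Its kernel is closed. So a derivation of $S(\bar x)$ is determined by its
values on $\bar x$.

\begin{lemma}[Transport]\label{lem:transport}
Let $\bar x(t)$ be a smooth path of regular tuples, and $S_t=S(\bar x(t))$.
There are derivations $D_t$ of $S_t$ such that $D_tx_i(t)$ is the component of
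$\dot x_i(t)$ in $S_t^\perp$. There are also linear isometries
$\theta_t:S_0\to S_t$, with $\theta_0$ the identity, such that for all
$w\in S_0$ and $p\in\cP$,
\[
\tfrac{d}{dt}\theta_tw=D_t\theta_tw,\qquad p(\theta_tw)=p(w).
\]
\end{lemma}
\begin{proof}
Let $Q_t$ be the orthogonal projection onto $S_t$, and put
$D_t=\dot Q_t|_{S_t}$. For a smooth curve $w(t)\in S_t$, differentiating
$Q_tw=w$ gives $D_tw=(1-Q_t)\dot w$. This proves the claim about $x_i$. Apply
the same identity to the curve $\nabla p(w(t))\in S_t$. Since the Hessian at
$w(t)$ commutes with $Q_t$,
\[
D_t\nabla p(w)=(1-Q_t)\nabla^2p(w)\dot w=\nabla^2p(w)D_tw .
\]

Now solve $\dot\Theta_t=[\dot Q_t,Q_t]\Theta_t$ with $\Theta_0=1$. The
generator is skew, so $\Theta_t$ is orthogonal. The identity
$[[\dot Q_t,Q_t],Q_t]=\dot Q_t$ gives $Q_t\Theta_t=\Theta_tQ_0$. The generator
equals $D_t$ on $S_t$, so $\theta_t=\Theta_t|_{S_0}$ has the stated
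derivative. Finally
$\frac d{dt}p(\theta_tw)=\ip{\nabla p(\theta_tw)}{D_t\theta_tw}=0$, because
the first vector lies in $S_t$ and the second in $S_t^\perp$.
\end{proof}

For closed $S$ and $\bar a\in S^7$ define
\begin{align*}
\g(S)&=\{X\in\mathfrak{so}(S):\ \ip{\nabla p(w)}{Xw}=0\text{ for all }w\in S,\ p\in\cP\},\\
\h(S,\bar a)&=\{X\in\g(S):\ Xa_1=\dots=Xa_7=0\},\\
Z(S,\bar a)&=\{w\in S:\ Xw=0\text{ for all }X\in\h(S,\bar a)\}.
\end{align*}
Thus $\g(S)$ is the Lie algebra of the compact group of isometries of $S$ that
preserve every $p|_S$. Such isometries commute with the gradient maps, so
$Z(S,\bar a)$ is closed. All three objects depend only on $\bar a$ and on the
restriction of $\cP$ to the Euclidean space $S$.

\begin{lemma}[Curvature]\label{lem:curv}
Let $(\bar a,x_8,x_9)$ be regular and let it generate $S$. Every derivation of
$S$ that vanishes on $\bar a$ vanishes on $Z(S,\bar a)$.
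\end{lemma}
\begin{proof}
For derivations $D,D'$, equation \eqref{eq:der} gives
\[
\ip{\nabla p(w)}{D^\top D'w}=\ip{\nabla^2p(w)Dw}{D'w}.
\]
The right side is symmetric in $D$ and $D'$. Hence
$D^\top D'-D'^\top D\in\g(S)$.

For $u\in S^\perp$, Lemma~\ref{lem:transport} provides a derivation $D_u$
sending $x_8$ to $u$ and the other eight generators to $0$. It likewise
provides $D'_u$ sending $x_9$ to $u$ and the others to $0$. For
$u,v\in S^\perp$, the operator $X=D_u^\top D'_v-D_v'^\top D_u$ lies in
$\h(S,\bar a)$. So for $w\in Z(S,\bar a)$,
\[
0=\ip{Xw}{x_8}=\ip{D'_vw}{u},\qquad 0=\ip{Xw}{x_9}=-\ip{D_uw}{v}.
\]
As $u$ and $v$ are arbitrary, $D_uw=D'_vw=0$. A derivation $D$ vanishing on
$\bar a$ equals $D_u+D'_v$ with $u=Dx_8$ and $v=Dx_9$, since the two agree on
the generators.
\end{proof}

\begin{corollary}[The fixed space does not move]\label{cor:fixed}
Suppose the first seven entries of the path in Lemma~\ref{lem:transport} are
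constant and equal to $\bar a$. Then $\theta_t$ fixes $Z(S_0,\bar a)$
pointwise.
\end{corollary}
\begin{proof}
We have $D_ta_j=0$, so $\theta_ta_j=a_j$. Since $\theta_t$ also preserves
inner products and $\cP$, it maps $Z(S_0,\bar a)$ onto $Z(S_t,\bar a)$. By
Lemma~\ref{lem:curv}, $D_t$ vanishes on the latter. Hence
$\frac d{dt}\theta_tw=0$ for $w\in Z(S_0,\bar a)$.
\end{proof}

\subsection{Symmetries fixing seven generic vectors}\label{app:stab}
\begin{lemma}[Gradient formula]\label{lem:formula}
Let $S$ be closed. For all $\bar a$ in a dense subset of $S^7$ the following
holds. Let $Z=Z(S,\bar a)$ and let $P$ be the orthogonal projection onto
$Z^\perp$. For every $z\in S$ there is $z^\circ\in Z$ with
\begin{equation}\label{eq:formula}
P\nabla p(z)=\nabla^2p(z^\circ)\,Pz\qquad\text{for all }p\in\cP.
\end{equation}
\end{lemma}
\begin{proof}
We work inside $S$. The compact Lie algebra $\g=\g(S)$ is the sum of its
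center and its simple ideals. Call a simple ideal \emph{light} if its index on
$S$ is at most $1/7$.

\emph{Step 1 (the light blocks).} Let $\s_1,\dots,\s_n$ be the light ideals.
By (F4), the nontrivial part of $S$ as an $\s_i$-module is a block
$B_i=\KK_i^{m_i\times r_i}$ with $r_i\ge6m_i$. The center and the other simple
ideals commute with $\s_i$. They therefore preserve $B_i$ and act on it by
left multiplication with skew-Hermitian matrices.

If another light ideal $\s_j$ acts nontrivially on $B_i$, then
\[
\dim\s_j\le\dim\mathfrak u(m_i,\KK_i)<\dim\s_i.
\]
If $B_i\cap B_j\ne0$, this would hold with $i$ and $j$ in both orders, which
is impossible. The projections onto $B_i$ and $B_j$ commute, so the blocks are
orthogonal. We obtain a $\g$-invariant orthogonal decomposition
\[
S=Y\oplus B_1\oplus\dots\oplus B_n,\qquad z=(y,z_1,\dots,z_n).
\]
By (F3), every $p\in\cP$ is invariant under each full group $U(r_i,\KK_i)$,
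and
\begin{equation}\label{eq:gram}
p(z)=f(y,z_1z_1^*,\dots,z_nz_n^*)
\end{equation}
for some polynomial $f$. In particular $\g$ contains
$\mathfrak c=\bigoplus_i\mathfrak u(r_i,\KK_i)$.

\emph{Step 2 (choice of $\bar a$).} Let $\mathfrak k$ be the ideal of elements
of $\g$ that vanish on every $B_i$. Write $a_j=(y_j,a_{j1},\dots,a_{jn})$ and
$\bar y=(y_1,\dots,y_7)$. We require that
\begin{enumerate}\itemsep0pt
\item[(i)] each $a_{1i}$ has rank $m_i$;
\item[(ii)] $a_{1i}a_{2i}^*$ and $a_{1i}a_{3i}^*$ generate
$\KK_i^{m_i\times m_i}$ as a real algebra;
\item[(iii)] $\dim\mathfrak k\bar y$ is maximal among points of $Y^7$.
\end{enumerate}
Each condition defines a nonempty Zariski-open set. For (ii), the two products
can take any pair of values, and the matrix algebra has two generators. So the
conditions hold together on a dense set.

\emph{Step 3 (no nonzero element of $\mathfrak k$ kills $\bar y$).} This is
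the index argument of \cite{AVE}. Let $\mathfrak l\subseteq\mathfrak k$ be the
stabilizer of $\bar y$. For $\bar v\in Y^7$, the linear map
$X\mapsto X(\bar y+t\bar v)$ on $\mathfrak k$ has maximal rank at $t=0$. Its
derivative in $t$ therefore sends the kernel at $t=0$ into the image, that is,
$\mathfrak l\bar v\subseteq\mathfrak k\bar y$. So $\mathfrak l$ acts trivially
on $Y^7/\mathfrak k\bar y$, while
$\mathfrak k\bar y\cong\mathfrak k/\mathfrak l$ as an $\mathfrak l$-module.
For $X\in\mathfrak l$ this gives
\[
-7\tr_Y(X^2)=-\tr_{\mathfrak k/\mathfrak l}\bigl((\ad X)^2\bigr)
\le-\tr_{\mathfrak k}\bigl((\ad X)^2\bigr).
\]
No simple ideal of $\mathfrak k$ is light, so on each of them the first
quantity strictly exceeds the last when $X\ne0$. The same holds on the center
of $\mathfrak k$, which acts faithfully on $Y$. These summands are orthogonal
for both trace forms, so the strict inequality holds on all of
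$\mathfrak k\setminus\{0\}$. Hence $\mathfrak l=0$.

\emph{Step 4 (the stabilizer lies in $\mathfrak c$).} Let
$X\in\h(S,\bar a)$. On $B_i$ it acts as $z_i\mapsto Cz_i+z_iC'$, with $C$ and
$C'$ skew-Hermitian. From $Ca_{ji}=-a_{ji}C'$ we get
\[
C\,a_{1i}a_{ji}^*=-a_{1i}C'a_{ji}^*=a_{1i}a_{ji}^*\,C .
\]
By (ii), $C$ is central. It is thus zero, or an imaginary scalar when
$\KK_i=\mathbb C$, and it can be absorbed into $C'$. So $X=X'+X''$ with
$X''\in\mathfrak c$ and $X'\in\mathfrak k$. Since $X'$ kills $\bar y$, Step 3
gives $X'=0$.

Let $R_i$ be the left $\KK_i$-span of the rows of $a_{1i},\dots,a_{7i}$. Let
$Z_0$ consist of all $z\in S$ such that, for each $i$, the rows of $z_i$ lie
in $R_i$. An element of $\mathfrak c$ that kills $\bar a$ kills $Z_0$. Hence
$Y\subseteq Z_0\subseteq Z$.

\emph{Step 5 (the formula).} By (i), $\dim R_i\ge m_i$. Given $z\in S$, we can
therefore choose $z^\circ\in Z_0$ with the same $Y$-component as $z$ and with
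$z_i^\circ(z_i^\circ)^*=z_iz_i^*$ for all $i$.

Fix $p$ as in \eqref{eq:gram}. Let $M_i$ be twice the gradient of $f$ in its
$i$-th Hermitian matrix argument, at the argument common to $z$ and $z^\circ$.
Let $M$ act as $0$ on $Y$ and as left multiplication by $M_i$ on $B_i$. It
commutes with the projection $P_0$ onto $Z_0^\perp$. By the chain rule
$\nabla p(z)-Mz\in Y$, so $P_0\nabla p(z)=MP_0z$.

If $u\perp Z_0$, then $z_i^\circ u_i^*=0$. The Gram matrices of $z^\circ+tu$
thus differ from those of $z^\circ$ by $O(t^2)$, and
\[
\nabla p(z^\circ+tu)=\nabla p(z^\circ)+tMu+O(t^2).
\]
So $\nabla^2p(z^\circ)=M$ on $Z_0^\perp$, which gives
$P_0\nabla p(z)=\nabla^2p(z^\circ)P_0z$. Apply $P$ to both sides. We have
$PP_0=P$, and $P$ commutes with $\nabla^2p(z^\circ)$ because $Z$ is closed and
contains $z^\circ$. This gives \eqref{eq:formula}.
\end{proof}

\subsection{Proof of the rigidity theorem}\label{app:nine}
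\begin{proof}[Proof of Theorem~\ref{thm:nine}]
Write $\bar x=(\bar a,x_8,x_9)$ and $S=S(\bar x)$. A small perturbation of
$\bar a$ inside $S^7$ leaves the tuple regular, so it still generates $S$. We
may thus assume that Lemma~\ref{lem:formula} applies to $\bar a$. Let
$Z=Z(S,\bar a)$, and let $P$ project $V$ onto $Z^\perp$. Choose an open ball
$\Omega\subseteq V$ around $x_8$ such that $(\bar a,z,x_9)$ is regular for all
$z\in\Omega$, and put $S_z=S(\bar a,z,x_9)$.

\emph{Step 1 (the identity component).} Let $z\in\Omega$. Transport along the
segment from $x_8$ to $z$ gives an isometry $\theta:S\to S_z$ that preserves
$\cP$. By Corollary~\ref{cor:fixed} it fixes $Z$ pointwise; in particular
$Z\subseteq S_z$. Apply Lemma~\ref{lem:formula} to $\theta^{-1}z\in S$ and
carry the result to $S_z$ by $\theta$. We find that \eqref{eq:formula} holds
at $z$, for some $z^\circ\in Z$.

Let $X$ lie in the Lie algebra of $\Gamma(Z)$. Then $X$ is skew, $X=PXP$, and
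$X$ commutes with the symmetric operator $\nabla^2p(z^\circ)$. Hence
\[
\ip{\nabla p(z)}{Xz}=\ip{\nabla^2p(z^\circ)Pz}{XPz}=0 .
\]
The left side is a polynomial in $z$ that vanishes on $\Omega$, so it vanishes
on $V$. Thus the identity component $\Gamma(Z)^0$ preserves $\cP$.

\emph{Step 2 (the other components).} Apply (F2) to the action of $\cA(Z)$ on
$Z^\perp$, and consider a block $\KK^{m\times n}$ with $n\le m$. For a dense
set of $z\in\Omega$, the component of $Pz$ in this block has rank $n$, so its
left multiples fill the block. The subspace $S_z$ contains $Pz$ and is
invariant under $\cA(Z)$. It therefore contains the block. Letting $z\to x_8$
shows that $S$ contains the block.

Now let $g\in\Gamma(S)\subseteq\Gamma(Z)$. It acts trivially on every block
with $n\le m$. On each remaining block, $U(n,\KK)$ has the same orbits as its
identity component, by (F3). So $gz\in\Gamma(Z)^0z$ for every $z\in V$, and
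Step 1 gives $p(gz)=p(z)$.
\end{proof}

\subsection{From motifs to latent laws}\label{app:transfer}
Write $\mu=\mu_\tau$ and $\nu=\mu'_\tau$. A \emph{network} is a finite
multigraph, with loops allowed, whose edges carry integers $j_e\ge0$. Its
value under $\mu$ is
\[
\int\prod_{e=ab}\ip{u_a}{\Lambda^{j_e}u_b}\,\prod_a d\mu(u_a).
\]
Call it a \emph{$k$-network} if, after at most $k$ vertices are deleted, every
edge lies on at most one cycle. Loops and pairs of parallel edges count as
cycles.

\begin{lemma}[Networks]\label{lem:networks}
If $W,W'$ agree on $\cC_k$, they have the same nonzero eigenvalues with
multiplicity, and every $k$-network has the same value under $\mu$ and $\nu$.
\end{lemma}
\begin{proof}
The cycle densities $\sum_i\lambda_i^\ell$, $\ell\ge3$, are the moments of the
finite signed measure $\sum_i\lambda_i^3\delta_{\lambda_i}$ on $[-1,1]$. They
determine it, and hence the nonzero spectrum.

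Choose the versions $\phi_i(x)=\lambda_i^{-1}\int W(x,y)\phi_i(y)\,dy$.
Bessel's inequality gives $\sum_i\lambda_i^2\phi_i(x)^2\le1$ for every $x$.
Replacing each edge of a $k$-network by a path of length at least $3$ gives a
graph in $\cC_k$. A path of length $\ell$ contributes the kernel
$\sum_i\lambda_i^\ell\phi_i(x)\phi_i(y)$, also when $x=y$. By linearity, $W$
and $W'$ give equal values when each edge $e$ carries the kernel
\[
\sum_i\lambda_i^3q_e(\lambda_i)\phi_i(x)\phi_i(y)
\]
for a polynomial $q_e$. The function
$\lambda^{j_e-3}\mathbf 1\{|\lambda|\ge\tau\}$ is continuous on the compact
set $\{0\}\cup\{\lambda_i\}$, so it is a uniform limit of polynomials there.
By the Bessel bound, the kernels then converge uniformly to
$\ip{\phi_\tau(x)}{\Lambda^{j_e}\phi_\tau(y)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
By Lemma~\ref{lem:networks}, $\mu$ and $\nu$ live on the same space $V$, with
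the same $\Lambda$.

\emph{Step 1 (expressions).} Define \emph{vector expressions} recursively. The
roots $x_1,\dots,x_k$ are vector expressions. If $v,v_1,\dots,v_m$ are vector
expressions, with $m\ge0$, then so are $\Lambda v$ and
$\int u\prod_l\ip u{v_l}\,d\mu(u)$. An \emph{operator expression} is a word in
the symmetric operators
\[
\Lambda\qquad\text{and}\qquad\int uu^\top\prod_l\ip u{v_l}\,d\mu(u).
\]
By polarization, the values of the vector expressions span $S=S(\bar x)$, and
those of the operator expressions span $\cA=\cA(S)$. Consider the countable
family of scalars
\begin{equation}\label{eq:scalars}
\ip v{v'},\qquad \tr A,\qquad
\int\prod_l\ip u{v_l}\prod_j\ip u{A_ju}\,d\mu(u),
\end{equation}
formed from vector expressions $v,v',v_l$ and operator expressions $A,A_j$.

Each scalar is either a constant $\tr\Lambda^j$, or the value of a network
whose roots are held at $\bar x$. Deleting the roots leaves, respectively, a
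forest, a cycle with trees attached, or cycles sharing one vertex with trees
attached. So any product of these scalars, integrated over
$\bar x\sim\mu^{\otimes k}$, is a constant times the value of a $k$-network.

\emph{Step 2 (matching the roots).} By Lemma~\ref{lem:networks}, the scalars
\eqref{eq:scalars} have the same mixed moments for $\mu$ as for $\nu$. Each is
bounded, so the two joint laws agree. The scalars are continuous in the roots,
so the supports of these laws are the images of the compact sets
$(\supp\mu)^k$ and $(\supp\nu)^k$. For the given $\bar x$ there is therefore
$\bar y\in(\supp\nu)^k$ such that all the scalars agree when $(\mu,\bar x)$ is
replaced by $(\nu,\bar y)$.

\emph{Step 3 (alignment).} Let $S'$ be the span of the vector expressions for
$(\nu,\bar y)$. The scalars of the first kind give an isometry $S'\to S$ that
matches vector expressions. It intertwines operator expressions, since these
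send vector expressions to vector expressions. The traces on $V$ agree, so the
traces on $S'^\perp$ and $S^\perp$ agree too. By (F1), the isometry extends to
some $\Phi\in O(V)$ that intertwines all operator expressions. In particular
$\Phi$ commutes with $\Lambda$.

Put $\tilde\nu=\Phi_*\nu$. By the scalars of the third kind, $\mu$ and
$\tilde\nu$ give the same law to
\[
J(u)=\bigl((\ip uv)_{v\in S},\ (\ip u{Au})_{A\in\cA}\bigr).
\]

\emph{Step 4 (the fibers of $J$ are orbits).} The map $J$ is invariant under
$\Gamma=\Gamma(S)$. Conversely, suppose $J(u)=J(u')$. Then $u$ and $u'$ have
the same component in $S$. Their components $w,w'$ in $S^\perp$ satisfy
$\ip w{Aw}=\ip{w'}{Aw'}$ for all $A\in\cA$. As $\cA$ is closed under
transposition, $Aw\mapsto Aw'$ is a well-defined isometry $\cA w\to\cA w'$
commuting with $\cA$. The complements of these submodules in $S^\perp$ have
equal traces, so by (F1) the isometry extends to an element of $\Gamma$ that
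sends $u$ to $u'$. It follows that $\mu$ and $\tilde\nu$ have the same average
over the compact group $\Gamma$.

\emph{Step 5 (removing the average).} Let
$T_m(\mu)=\int u^{\otimes m}d\mu(u)$. By hypothesis it is $\Gamma$-invariant.
By Step 4 it is the orthogonal projection of $T_m(\tilde\nu)$ onto the
$\Gamma$-invariant tensors. Moreover
\[
\|T_m(\mu)\|^2=\iint\ip u{u'}^m\,d\mu(u)\,d\mu(u')
\]
is the value of a $1$-network, so it equals $\|T_m(\tilde\nu)\|^2$. Hence
$T_m(\tilde\nu)=T_m(\mu)$ for every $m$. Compactly supported laws are
determined by their moments, so $\tilde\nu=\mu$.
\end{proof}

\subsection{The ray models}\label{app:rays}
\begin{proof}[Proof of Proposition~\ref{prop:rays}]
\emph{Step 1 (expansion).} Expand each inner product in $t(F,W^\pm)$ in
coordinates, and condition on the vertices of $G$ that the nodes draw. A term
is indexed by a map $f:V(F)\to V(G)$ and a coloring of $E(F)$ by coordinates.
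It vanishes unless every edge colored $e\in E(G)$ has both ends mapped into
$e$.

For $a\in V(F)$, count the edges at $a$ of each of the three colors
$e\ni f(a)$. The signs at $a$ contribute $1$ if all three counts are even.
They contribute $b_{f(a)}$ if all three are odd, and we then call $a$
\emph{odd}. Otherwise they contribute $0$. The remaining factors are
nonnegative and common to both models.

So every term of $t(F,W^+)$ is nonnegative. The corresponding term of
$t(F,W^-)$ has its sign reversed exactly when $f^{-1}(v_0)$ contains an odd
number of odd vertices. For $F=G$, the identity map with the identity coloring
gives a positive term that is reversed. Hence $t(G,W^-)<t(G,W^+)$.

\emph{Step 2 (parity).} Suppose a nonzero term for $F$ is reversed. For
$A\subseteq V(F)$ and $v\in V(G)$, let $\pi_A(v)$ be the parity of the number
of odd vertices in $A\cap f^{-1}(v)$. Let $e=vv'$ be an edge of $G$. If no
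edge colored $e$ leaves $A$, the handshake lemma for the edges of that color
inside $A$ gives $\pi_A(v)=\pi_A(v')$. Since $G$ is connected,
$\pi_{V(F)}\equiv1$.

\emph{Step 3 (treewidth).} Suppose $F$ has a tree decomposition with bags of
size at most $\varepsilon N$. For a node with bag $T$, let $C_T$ be the
component of $G-f(T)$ with more than $N/2$ vertices. The branches of the tree
at this node partition $V(F)\setminus T$. An edge of $F$ colored by an edge of
$C_T$ avoids $T$, so it stays inside one branch. Thus $\pi_A$ is constant on
$C_T$ for each branch $A$. These constants sum to $1$ modulo $2$, so one of
them is $1$. Point the node toward such a branch.

In a finite tree, some two adjacent nodes point at each other. Let $T,T'$ be
their bags and $A,A'$ the chosen branches, and take $v\in C_T\cap C_{T'}$. The
set $f^{-1}(v)$ avoids $T\cup T'$, so each of its elements lies in exactly one
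of $A$ and $A'$. Hence $\pi_{V(F)}(v)=\pi_A(v)+\pi_{A'}(v)=0$ modulo $2$,
contradicting Step 2. So no nonzero term is reversed when $F$ has treewidth at
most $\varepsilon N-1$.
\end{proof}

\end{document}
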